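# A Linearly Convergent Variable Metric Method for Dual Formulations of Consensus Optimization on Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus optimization in the dual domain, where each of $n$ nodes maximizes a private Lagrangian in $p$ variables and communicates with its neighbors. For strongly concave objectives, Eisen, Mokhtari and Ribeiro proved that the dual error of decentralized BFGS is $o(1/t)$, and accelerated dual methods attain $O(1/t^2)$. Cutting plane methods on the dual converge linearly, but their guarantees require order $np$ iterations per digit. We give a deterministic decentralized method whose dual error is $\exp(-\Omega(t/[p(p+\tau)\log(np)]))$, where $\tau$ is the mixing time of the network. The exponent involves no property of the objectives, and the number of Lagrangian maximizations per digit grows only logarithmically with $n$. Nodes keep curvature matrices that describe level sets, so no smoothness is needed. Strong concavity can also be dropped, and the rate extends to asynchronous operation. We also show that the exponent in the rate of decentralized BFGS cannot be improved.

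## I. Introduction

Consider $n\ge2$ nodes, of which node $i$ alone knows a concave function $f_i$ on $\mathbb R^p$. Using messages between neighbors, the nodes must find

$$\tilde x^*\in\arg\max_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\tilde x).\tag{1}$$

In many estimation and control problems of this form, $p$ is small and $n$ is large. Dual methods let each node maximize $f_i$ plus a linear price term, and adjust the prices until the maximizers agree.

Eisen, Mokhtari and Ribeiro [1] added local curvature matrices to this scheme. Their main theorem states that, for differentiable and strongly concave $f_i$, the dual error of the resulting D-BFGS method is $o(1/t)$. Linear rates for such methods require a strongly convex dual function or smooth $f_i$ [2], [3]. Under the hypothesis of [1] alone, accelerated dual gradient methods reach $O(1/t^2)$ [4], [5], which is the right order in high dimension [6]. Recent centralized quasi-Newton guarantees for general smooth convex functions are also sublinear [7], [8].

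Cutting planes are faster in fixed dimension, and have long been used in distributed settings [9], [10]. With Lagrangian maximizers as the oracle, there are two standard ways to apply them.

- Applied to the dual, they take order $np\log(1/\epsilon)$ iterations [11], [12]. Dong et al. [13] reduce the *total* number of local oracle calls to nearly this order. Their calls are chosen one after another, so the bound on iterations is still proportional to $n$.
- Applied to the primal, they need gradients of $f_i$, which each node can obtain from an inner cutting plane method [14], [15]. This nesting removes the factor $n$, but takes order $p^2\log^2(1/\epsilon)$ iterations. The error decays as $\exp(-c\sqrt t/p)$, which is not a linear rate.

Interior point decomposition [16] converges linearly, but needs barriers and Hessians, and its bound grows polynomially with $n$.

Our goal is a linear rate without the factor $n$. We show that order $p^2\log(np)\log(1/\epsilon)$ maximizations per node suffice at high accuracy. To our knowledge, no earlier method with this oracle has both properties. The main step is to prove that the sets of nearly optimal local prices change shape slowly, at all nodes at once, as long as the primal iterate stays well inside its level set. This plays the role of the proximity theorems for scalar resource allocation [17].

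We first state the dual problem and a notion of curvature that needs no Hessian (Section II). We then describe the decentralized level set metric (D-LSM) method and its asynchronous implementation (Section III), and prove their convergence (Section IV). An example shows that D-BFGS itself admits no such guarantee (Section V). Section VI concludes.

## II. Problem Formulation

The nodes form a connected symmetric graph with edge set $\mathcal E$ and neighborhoods $n_i$. As in [1], node $i$ keeps a copy $x_i$ of the variable and a multiplier $\lambda_{ij}$ for each constraint $x_i=x_j$, $j\in n_i$. For a price $y\in\mathbb R^p$, define

$$x_i(y)\in\arg\max_x\ f_i(x)+y^Tx,\qquad \phi_i(y):=\max_x\ f_i(x)+y^Tx .\tag{2}$$

The function $\phi_i$ is convex, and $x_i(y)$ is a subgradient at $y$. The dual function is

$$h(\lambda)=\sum_{i=1}^n\phi_i(y_i(\lambda)),\qquad y_i(\lambda):=\sum_{j\in n_i}(\lambda_{ij}-\lambda_{ji}),$$

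and $h^*$ denotes its minimum. The prices $y_i(\lambda)$ sum to zero, and every family of prices with zero sum arises from some $\lambda$.

In one *iteration*, each node may solve (2) once at a price of its choice, obtaining the maximizer and the maximum. It may also send $p+1$ real numbers to its neighbors. Other local arithmetic is exact and is not counted (see Remark 1).

Averaging uses symmetric stochastic matrices $W(t)$ whose off-diagonal entries vanish outside $\mathcal E$. They may vary with time, so links may fail. The nodes know $n$ and an integer $\tau$ such that

$$\|W(t+\tau-1)\cdots W(t)-\mathbf 1\mathbf 1^T/n\|_2\le 1/2\quad\text{for all }t.\tag{3}$$

Throughout, $\mathbb B$ is the Euclidean unit ball, constants in $O(\cdot)$ are absolute, and

$$N:=256\,n(p+1)^2.$$

We use two network operations, each lasting $\tau\lceil9\log_2N\rceil$ exchanges. *Averaging* multiplies the data of the nodes by the product $\Pi$ of the corresponding matrices. By (3),

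$$\sum_j|\Pi_{ij}-1/n|\le N^{-8}\quad\text{for all } i.\tag{4}$$

In *agreement*, each node repeatedly keeps the lexicographically largest vector it has seen. All entries of $\Pi$ are positive by (4), so every node hears from every other, and all end with the same vector.

### A. Curvature from level sets

For a convex function $u$ that attains its minimum, write $\mathrm{Lev}(u,\delta):=\{u\le\min u+\delta\}$. Contracting toward a minimizer shows that, for $s\ge1$,

$$\mathrm{Lev}(u,s\delta)-\mathrm{Lev}(u,s\delta)\subseteq s\,[\mathrm{Lev}(u,\delta)-\mathrm{Lev}(u,\delta)].\tag{5}$$

We call a point $c$ and an invertible matrix $S$ a *$Q$-frame* of a set $L$ if

$$c+S\mathbb B\subseteq L,\qquad L-L\subseteq Q\,S\mathbb B.$$

If $u$ is quadratic with Hessian $H\succ0$, a $Q$-frame of $\mathrm{Lev}(u,\delta)$ satisfies $H\preceq2\delta(SS^T)^{-1}\preceq (Q^2/4)H$. A frame is therefore a curvature estimate, and it remains meaningful when no Hessian exists. The next lemma refines a coarse frame.

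**Lemma 1.** *Let $u$ be convex and continuous on a convex body $K\subset\mathbb R^p$, and let $\delta>0$ and $\kappa\ge2$. Suppose that*

$$c+S\mathbb B\subseteq K\subseteq c+\kappa S\mathbb B,\qquad u\le\min_K u+\kappa\delta\ \text{ on } c+S\mathbb B.$$

*Suppose that a query $x\in K$ returns an affine function $\ell$ with $\ell\le u$ on $K$ and $\ell(x)\ge u(x)-\delta/8$. Then a deterministic routine $\mathrm{FRAME}(u,K,(c,S),\delta)$ finds a $64(p+1)^2$-frame of $\mathrm{Lev}(u|_K,\delta)$ with $O(p\log(\kappa p))$ queries.*

The proof is in Appendix A. It combines shallow cut rounding [14] with the simplex enlargement of Lenstra [17]. As in [13], each query is charged to an inner or an outer volume. We always take $\kappa=N^7$, so one call makes $O(p\log N)$ queries.

### B. Regularization

Let $R$ bound the optimal prices and let $X$ bound the maximizers, as specified in Assumption 2 below. Fix an accuracy $0<\epsilon\le nRX$, set $\gamma:=\epsilon/(nR^2)$, and define

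$$\psi_i(y):=\phi_i(y)+\tfrac\gamma2\|y\|^2\ \text{ if }\|y\|\le R,\qquad \psi_i(y):=+\infty\ \text{ otherwise}.$$

The associated local problems and primal functions are

$$u_i^x(y):=\psi_i(y)-x^Ty,\qquad F_i(x):=-\min_y u_i^x(y),\qquad F:=\sum_iF_i.$$

Thus $F_i$ is a regularized version of $-f_i$. It is convex and has a $1/\gamma$-Lipschitz gradient. One solution of (2) gives the value and a subgradient of $u_i^x$ at a point of $R\mathbb B$. The nearly optimal prices of node $i$ at $x$ form the set

$$D_i(x,\delta):=\mathrm{Lev}(u_i^x,\delta).$$

## III. Decentralized Level Set Metric Method

D-LSM runs in phases, each of which divides a level $\delta$ by $N$. All nodes hold a common frame $(z,S)$ of $\mathrm{Lev}(F,\delta)$. Node $i$ also holds a private frame $(c_i,S_i)$ of $D_i(z,\delta)$. During a phase, points and prices are confined to the trust regions

$$K:=z+2NS\mathbb B,\qquad Y_i:=(c_i+5N^2S_i\mathbb B)\cap R\mathbb B.\tag{6}$$

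Confining the prices replaces $F$ by the surrogate

$$\tilde F:=\sum_i\tilde F_i,\qquad\tilde F_i(x):=-\min_{y\in Y_i}u_i^x(y).$$

Every node runs its own copy of FRAME on $\tilde F+A$, where $A:=\sum_iu_i^z(c_i)$ is constant during the phase. To answer a query $x$, node $i$ finds an approximate minimizer $v_i$ of $u_i^x$ on $Y_i$ and forms the affine function

$$q_i(w):=(v_i-y_i(\lambda))^T(w-z)+u_i^z(c_i)-u_i^z(v_i).\tag{7}$$

Since the prices $y_i(\lambda)$ sum to zero,

$$\sum_iq_i(w)=A-\sum_iu_i^w(v_i)\le\tilde F(w)+A.\tag{8}$$

Subtracting $y_i(\lambda)$ makes each summand small, as in gradient tracking [18], so a fixed number of exchanges estimates the sum well enough. Agreement then gives all copies of FRAME the same answer, and they remain identical.

---

**Algorithm 1.** D-LSM at node $i$

Set $\theta=1/(2N)$, $\delta=\delta_0:=4nRX$, $(z,S)=(0,XI)$, $(c_i,S_i)=(0,RI)$ and $\lambda_{ij}=0$.

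Repeat $4+\lceil3\log(\delta_0/\epsilon)/\log N\rceil$ times:

1. Form $K$ and $Y_i$ by (6).
2. Compute $(\tilde z,\tilde S)=\mathrm{FRAME}(\tilde F+A,K,(z,S),\delta/(2N))$, answering each query $x$ as follows.
   - Let $v_i$ be the center returned by $\mathrm{FRAME}(u_i^x,Y_i,(c_i,S_i),\delta/N^3)$.
   - Average the coefficients of the functions $nq_i$ and run agreement. Return the agreed function minus $\delta/N^3$.
3. Set $z\leftarrow(1-\theta)\tilde z+\theta z$ and $S\leftarrow(1-\theta)\tilde S$.
4. With the new $z$, set $(c_i,S_i)\leftarrow\mathrm{FRAME}(u_i^z,Y_i,(c_i,S_i),\delta/N)$.
5. Average the vectors $r_i=c_i-y_i(\lambda)$. In each exchange, add $\frac12W_{ij}(t)(r_i-r_j)$ to $\lambda_{ij}$, where $r_i,r_j$ are the values being exchanged.
6. Set $\delta\leftarrow\delta/N$.

---

Each call to FRAME is allotted the number of queries guaranteed by Lemma 1, so the nodes share a schedule. A call that exceeds its allotment returns its starting frame. This can happen only if $R$ or $X$ is not a valid bound.

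**Remark 1.** FRAME uses centroids and covariances of convex bodies, which are costly to compute. Appendix A also gives a variant based on rank-one ellipsoid updates, with arithmetic polynomial in $p$ per step. For that variant, $p$ is replaced by $p^2$ in the bounds of Section IV.

### A. Asynchronous implementation

Suppose there is no common clock, but delays are bounded as in the partially asynchronous setting of [1]. Specifically, every message is read within $B$ time slots, and a node that has its inputs completes an iteration within $B$ slots. We use the local synchronizer of [19]. Messages carry an iteration counter, and a node starts an iteration once it has its neighbors' messages from the previous one. The nodes need not know $B$.

## IV. Convergence Analysis

The hypothesis of [1], written with the sign appropriate for maximization, is the following.

**Assumption 1.** Each $f_i$ is differentiable and strongly concave with parameter $\mu>0$.

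Our analysis needs less.

**Assumption 2.** Each $f_i:\mathbb R^p\to\mathbb R\cup\{-\infty\}$ is proper and concave, and the maximum in (2) is attained for every $y$. The dual has a minimizer $\lambda^*$ with $\|y_i(\lambda^*)\|\le R$ for all $i$. Moreover, $\|x_i(y)\|\le X$ whenever $\|y\|\le2R$.

Assumption 1 implies Assumption 2 for any positive

$$R\ge R_0:=\max_i\|\nabla f_i(\tilde x^*)\|,\qquad X\ge X_0+2R/\mu,\qquad X_0:=\max_i\|x_i(0)\|.\tag{9}$$

Indeed, the prices $-\nabla f_i(\tilde x^*)$ are optimal, and $x_i(\cdot)$ is $1/\mu$-Lipschitz. Assumption 2 also allows nonsmooth or linear objectives with private compact constraints. It is in force in the three lemmas below.

On $R\mathbb B$ we have $-RX\le\psi_i-\phi_i(0)\le\frac32RX$. Hence $F_i(x)+\phi_i(0)-R\|x\|$ lies in $[-\frac32RX,RX]$. It follows that $F$ attains its minimum $F^*$ at some point $\hat x$, and that

$$\big|F(x)-F^*-nR\|x\|\big|\le\tfrac52nRX.\tag{10}$$

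The prices $\hat y_i:=\nabla F_i(\hat x)$ lie in $R\mathbb B$ and sum to zero. Since $F_i(\hat x)\ge\hat x^Ty_i(\lambda^*)-\psi_i(y_i(\lambda^*))$,

$$\sum_i\phi_i(\hat y_i)\le\sum_i\psi_i(\hat y_i)=-F^*\le\sum_i\psi_i(y_i(\lambda^*))\le h^*+\epsilon/2.\tag{11}$$

Define the local gaps $\Delta_i(x,y):=F_i(x)+u_i^x(y)\ge0$. Then $D_i(x,\delta)=\{y:\Delta_i(x,y)\le\delta\}$, and

$$\sum_i\Delta_i(x,\hat y_i)=F(x)-F^*.\tag{12}$$

We will show that every phase starts with the following properties.

- **(P1)** $(z,S)$ is an $N$-frame of $\mathrm{Lev}(F,\delta)$.
- **(P2)** $(c_i,S_i)$ is an $N$-frame of $D_i(z,\delta)$ for all $i$.
- **(P3)** $\|S^T(y_i(\lambda)-\hat y_i)\|\le5\delta$ for all $i$.

For the first phase, (10) gives $X\mathbb B\subseteq\mathrm{Lev}(F,\delta_0)\subseteq7X\mathbb B$, which proves (P1). Also $D_i(0,\delta_0)=R\mathbb B$ and $\|X\hat y_i\|\le\delta_0$, which prove (P2) and (P3).

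The first lemma shows that the common frame controls every private frame.

**Lemma 2.** *If (P1) and (P2) hold, then $\hat y_i\in D_i(z,\delta)$,*

$$\|S^T(y-\hat y_i)\|\le2\delta\ \text{ for all } y\in D_i(z,\delta),\qquad\text{and}\qquad\|S^TS_i\|_2\le2\delta.$$

*Proof.* By (12) and (P1), $\Delta_i(x,\hat y_i)\le\delta$ for all $x\in z+S\mathbb B$. Taking $x=z$ gives the first claim. For any such $x$ and any $y\in D_i(z,\delta)$,

$$(x-z)^T(y-\hat y_i)=\Delta_i(x,\hat y_i)+\Delta_i(z,y)-\Delta_i(x,y)-\Delta_i(z,\hat y_i)\le2\delta.$$

Maximizing over $x$ gives the second claim. For the third, apply the second to $y=c_i\pm S_i\xi$ with $\xi\in\mathbb B$ and subtract. ∎

By Lemma 2 and (P2), $\hat y_i\in Y_i$. The functions $G_i(x):=\tilde F_i(x)+u_i^x(\hat y_i)$ are therefore nonnegative, and they sum to $\tilde F-F^*$. Consequently

$$F^*\le\tilde F\le F,\qquad\min\tilde F=F^*.\tag{13}$$

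The surrogate can be far below $F$ near the boundary of a level set. The next lemma is the central step. It shows that a small contraction toward $z$ removes this error entirely.

**Lemma 3.** *Let (P1) and (P2) hold, let $x\in\mathrm{Lev}(\tilde F,\delta)$, and put $x':=(1-\theta)x+\theta z$. Then, for all $i$,*

$$F_i(x')=\tilde F_i(x'),\qquad D_i(x',\delta)\subseteq Y_i.$$

*Moreover, $x\in K$ and*

$$F(x')-F^*\le(1-\theta)(\tilde F(x)-F^*)+\theta\delta.\tag{14}$$

*Proof.* Let $y\in Y_i$ minimize $u_i^{x'}$ over $Y_i$ to within $\delta$. The function $a(w):=u_i^w(\hat y_i)-u_i^w(y)$ is affine in $w$ and satisfies

$$a(x')\ge G_i(x')-\delta\ge-\delta,\qquad a(x)\le G_i(x)\le\delta.$$

Hence $\theta a(z)=a(x')-(1-\theta)a(x)\ge-(2-\theta)\delta$, and

$$\Delta_i(z,y)=\Delta_i(z,\hat y_i)-a(z)\le2\delta/\theta=4N\delta.$$

By (5) and (P2), every such $y$ lies in $c_i+4N^2S_i\mathbb B$.

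In particular, the ellipsoidal constraint in (6) is inactive at the exact minimizer. By convexity this point minimizes $u_i^{x'}$ globally, so $F_i(x')=\tilde F_i(x')$. The set $D_i(x',\delta)\cap Y_i$ is thus nonempty and contained in $c_i+4N^2S_i\mathbb B$.

Suppose the convex set $D_i(x',\delta)\subseteq R\mathbb B$ had a point outside $Y_i$. The segment from the minimizer to this point would contain a point of $D_i(x',\delta)\cap Y_i$ on the boundary of $c_i+5N^2S_i\mathbb B$, a contradiction.

Inequality (14) follows from $F(x')=\tilde F(x')$, the convexity of $\tilde F$, and $\tilde F(z)\le F^*+\delta$. It gives $x'\in\mathrm{Lev}(F,\delta)$. By (P1), $x-z=(x'-z)/(1-\theta)\in2NS\mathbb B$. ∎

**Lemma 4.** *If (P1)–(P3) hold at the start of a phase, then every call to FRAME in that phase satisfies the hypotheses of Lemma 1 with $\kappa=N^7$, and (P1)–(P3) hold at its end.*

*Proof.* A superscript $+$ denotes values at the end of the phase, so $\delta^+=\delta/N$.

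*Local calls.* Let $x\in K$, $y\in c_i+S_i\mathbb B$ and $y'\in Y_i$. Lemma 2 gives $\|S^T(y-y')\|\le12N^2\delta$. Therefore

$$u_i^x(y)-u_i^x(y')=\Delta_i(z,y)-\Delta_i(z,y')-(x-z)^T(y-y')\le\delta+24N^3\delta\le N^4\delta.$$

Also $c_i+S_i\mathbb B\subseteq Y_i\subseteq c_i+5N^2S_i\mathbb B$. Lemma 1 thus applies to $u_i^x$ on $Y_i$ at every level that is at least $\delta/N^3$.

*Answers to common queries.* By Lemma 2 and (P3),

$$\|S^T(v_i-c_i)\|\le10N^2\delta,\qquad\|S^T(v_i-y_i(\lambda))\|\le10N^2\delta+7\delta\le12N^2\delta.$$

Since $c_i\in D_i(z,\delta)$ and $u_i^x(v_i)\le u_i^x(c_i)+\delta$,

$$-\delta\le u_i^z(v_i)-u_i^z(c_i)\le\delta+(x-z)^T(v_i-c_i)\le21N^3\delta.$$

Hence $|q_i|\le45N^3\delta\le N^4\delta$ on $K$. By (4), the estimate of $\sum_jq_j$ at every node has error at most $nN^{-4}\delta\le\delta/N^3$ on $K$. This includes the estimate selected by agreement.

By (8), the returned function is therefore at most $\tilde F+A$ on $K$. Each $v_i$ is $\delta/N^3$-optimal, so at the query point the function falls short by at most $(n+2)\delta/N^3\le\delta/(16N)$. This is the accuracy that Lemma 1 requires at level $\delta/(2N)$. The other hypotheses follow from (6), (13), (P1) and the inclusion $\mathrm{Lev}(\tilde F,\delta)\subseteq K$ of Lemma 3. Thus $(\tilde z,\tilde S)$ is a $64(p+1)^2$-frame of $\mathrm{Lev}(\tilde F,\delta^+/2)$.

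*Property (P1).* By (14), $F-F^*\le\delta^+/2+\theta\delta=\delta^+$ on $z^++S^+\mathbb B$. By (13), $\mathrm{Lev}(F,\delta^+)\subseteq\mathrm{Lev}(\tilde F,\delta^+)$. By (5), differences of points in the latter set lie in $128(p+1)^2\tilde S\mathbb B\subseteq NS^+\mathbb B$.

*Property (P2).* Since $z^+\in K$, the call in Step 4 is valid. Lemma 3 with $x=\tilde z$ shows that the level set it frames is exactly $D_i(z^+,\delta^+)$.

*Property (P3).* Each exchange in Step 5 subtracts $\sum_jW_{ij}(t)(r_i-r_j)$ from $r_i$ and adds the same vector to $y_i(\lambda)$. Stacking over nodes gives $y(\lambda^+)=c^+-\Pi(c^+-y(\lambda))$, or

$$y(\lambda^+)-\hat y=(I-\Pi)(c^+-\hat y)+\Pi(y(\lambda)-\hat y).$$

Measure each block in the norm $\|(S^+)^T\cdot\|$. Lemma 2 applies to the new frames and $\Pi$ is stochastic, so the first term contributes at most $4\delta^+$. The blocks of $y(\lambda)-\hat y$ sum to zero. Moreover $S^+\mathbb B\subseteq NS\mathbb B$, because $z^++S^+\mathbb B\subseteq\mathrm{Lev}(F,\delta)$. By (4) and (P3), the second term contributes at most $N^{-8}\cdot5N\delta\le\delta^+$. ∎

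Every subproblem is thus solved to a relative accuracy polynomial in $1/N$, however small $\delta$ has become. This gives the main result.

**Theorem 1.** *Let Assumption 2 and (3) hold, let $0<\epsilon\le nRX$, and put $\Lambda:=\log(n^2pRX/\epsilon)$. Algorithm 1 returns multipliers with $h(\lambda)-h^*\le\epsilon$. It uses*

$$O\big(p^2\log(np)\,\Lambda\big)\ \text{ parallel rounds of Lagrangian maximization}$$

*and $O(p\tau\log(np)\,\Lambda)$ rounds of exchanges between neighbors.*

*Proof.* By Lemma 4, (P1)–(P3) hold at termination, when $\delta\le\epsilon^3/(N^4\delta_0^2)$. The gradient of $F$ is $n/\gamma$-Lipschitz, so $\mathrm{Lev}(F,\delta)$ contains a ball of radius $\sqrt{2\delta\gamma/n}$. By (P1), $N\|S^Tv\|\ge2\sqrt{2\delta\gamma/n}\,\|v\|$ for every $v$. Property (P3) now yields

$$\|y_i(\lambda)-\hat y_i\|\le2N\sqrt{n\delta/\gamma}=2NnR\sqrt{\delta/\epsilon}\le\frac{\epsilon}{2nX}\le R.$$

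Since $\phi_i$ is $X$-Lipschitz on $2R\mathbb B$, inequality (11) gives

$$h(\lambda)\le\sum_i\phi_i(\hat y_i)+\epsilon/2\le h^*+\epsilon.$$

There are $O(\Lambda/\log N)$ phases, each with $O(p\log N)$ common queries. A common query takes $O(p\log N)$ maximizations, which the nodes perform simultaneously, and $O(\tau\log N)$ exchanges. Steps 4 and 5 together cost the same order as one common query. Finally, $\log N=O(\log(np))$. ∎

Restarting gives the counterpart of Theorem 1 and Corollary 1 in [1], and removes the need to know any parameter of the objectives. For $k=0,1,\dots$, run Algorithm 1 with

$$b_k:=2^k\lceil\log(np)\rceil,\qquad R=e^{b_k},\qquad X=e^{2b_k},\qquad\epsilon=e^{-b_k}.$$

Let $\lambda(t)$ be the output of the last run completed by iteration $t$, and let $x_i(t):=x_i(y_i(\lambda(t)))$.

**Corollary 1.** *Let Assumption 1 and (3) hold, and put $T:=p(p+\tau)\log(np)$. There are absolute constants $c,C>0$ such that, for all $t\ge t_0:=CT\log\big(np(1+R_0+X_0+1/\mu)\big)$,*

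$$h(\lambda(t))-h^*\le e^{-ct/T},\qquad\sum_{i=1}^n\|x_i(t)-\tilde x^*\|^2\le\frac2\mu\,e^{-ct/T}.\tag{15}$$

*Proof.* See Appendix B. ∎

For asynchronous D-BFGS, [1] proves that the dual gradient tends to zero, with no rate. For D-LSM we have the following.

**Theorem 2.** *Under the hypotheses of Corollary 1 and the delay bound of Section III-A, the multipliers $\lambda(t)$ are available by time slot $2B(t+1)$. Hence the errors in (15) decay as $\exp(-\Omega(s/(BT)))$ in the number $s$ of elapsed slots.*

*Proof.* The counters ensure that every node performs the computations of the synchronous method. If all nodes have sent their messages of iteration $t$ by slot $s$, all have read them by slot $s+B$. They complete iteration $t+1$ by slot $s+2B$. The claim follows by induction. ∎

**Remark 2.** For a fixed matrix $W$ with absolute spectral gap $1/\chi$, averaging can use a Chebyshev polynomial $\Pi$ in $W$ of degree $O(\sqrt\chi\log N)$, as in [3]. This matrix satisfies (4). Also $I-\Pi$ is $I-W$ times a polynomial in $W$, so Step 5 is still realized by edge updates. All bounds then hold with $\sqrt\chi$ in place of $\tau$.

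## V. Comparison with D-BFGS

A D-BFGS step has the form

$$\lambda(t+1)=\lambda(t)-P(t)\nabla h(\lambda(t)),\qquad0\preceq P(t)\preceq\beta I,\tag{16}$$

where $\beta$ is fixed by the step size bound and Lemma 1 of [1]. No sharper analysis of such a method can give (15).

**Proposition 1.** *For every $\alpha>1$ and $\beta>0$, there is an instance of Assumption 1 with $n=2$ and $p=1$ on which every sequence (16) started at zero satisfies $h(\lambda(t))-h^*\ge c\,t^{-\alpha}$ for some $c>0$ and all $t\ge1$.*

*Proof.* Choose $q>2$ with $q/(q-2)=\alpha$, and put $s=q/(q-1)$. Choose $y_0\in(0,1]$ with $4\beta y_0^{q-2}\le1/2$. Let

$$f(x)=-x^2/2-|x|^s/s,\qquad f_1(x)=f(x)+y_0x,\qquad f_2(x)=f(x)-y_0x.$$

Let $\phi$ be the even function associated with $f$ by (2). Then $h=2\phi(y)$ with $y=y_0+\lambda_{12}-\lambda_{21}$, and $h^*=0$. For $0<y\le1$, the derivative $x=\phi'(y)$ solves $x+x^{1/(q-1)}=y$, so

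$$(y/2)^{q-1}\le\phi'(y)\le y^{q-1}.$$

Recursion (16) reads $y(t+1)=y(t)-a_t\phi'(y(t))$ with $0\le a_t\le4\beta$. Hence

$$0<y(t)\big(1-4\beta y(t)^{q-2}\big)\le y(t+1)\le y(t).$$

By convexity, $(1-w)^{2-q}\le1+2^{q-1}w$ on $[0,1/2]$. Therefore $y(t+1)^{2-q}\le y(t)^{2-q}+2^{q+1}\beta$. So $y(t)$ is at least a constant times $t^{-1/(q-2)}$, and $\phi(y)\ge2^{1-q}y^q/q$ completes the proof. ∎

## VI. Conclusions

Under the hypothesis for which D-BFGS has error $o(1/t)$, dual consensus optimization can be solved at a linear rate. The exponent is independent of the objectives, and depends on the network only through its mixing time and $\log n$. The method replaces secant updates by curvature matrices fitted to level sets. Unlike D-BFGS, it uses the values of the local maxima, and its asynchronous version waits for neighbors. Our results are worst-case bounds, and we have not tested the method numerically.

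The dependence on $p$ remains open. With two nodes, the dual problem under Assumption 2 already includes Lipschitz convex minimization in $\mathbb R^p$, which needs order $p\log(1/\epsilon)$ oracle calls as $\epsilon\to0$ [11]. Theorem 1 therefore has the optimal dependence on $\epsilon$, and its number of maximization rounds is within a factor $O(p\log(np))$ of this lower bound.

## Appendix A: Proof of Lemma 1

We use two published facts about a convex body $P\subset\mathbb R^p$ whose uniform distribution has mean $m$ and covariance $C$.

- We have $m+C^{1/2}\mathbb B\subseteq P\subseteq m+(p+1)C^{1/2}\mathbb B$ [20].
- A halfspace that meets $m+sC^{1/2}\mathbb B$, with $s\ge0$, contains at least a fraction $1/e-s$ of the volume of $P$ [21].

Write $u^*=\min_Ku$ and $L_s=\mathrm{Lev}(u|_K,s\delta)$. Contracting $c+S\mathbb B$ toward a minimizer by the factor $s/\kappa$ gives

$$\mathrm{vol}(L_s)\ge(s/\kappa^2)^p\,\mathrm{vol}(K),\qquad0<s\le1.\tag{17}$$

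*Estimating the minimum.* Start with $P=K$. Query the centroid $x$ of $P$ and replace $P$ by $P\cap\{\ell\le\ell(x)\}$. Do this $\lceil3p\log(8\kappa^2)\rceil$ times, stopping early if $\ell$ is constant.

A constant answer has $\ell(x)\le u^*$. If there is none, the volume of $P$ falls below that of $L_{1/8}$ by (17). Some cut then removes a point $w\in L_{1/8}$, and for that cut $\ell(x)<\ell(w)\le u^*+\delta/8$. In either case, the query $a$ with the smallest reported value $\nu$ satisfies

$$|\nu-u^*|\le\delta/8,\qquad u(a)\le u^*+\delta/4.$$

*Fitting the frame.* Reset $P=K$. Let $\Sigma$ be the simplex with vertices $c,c+Se_1,\dots,c+Se_p$, contracted toward $a$ by the factor $1/(2\kappa)$. By convexity,

$$\Sigma\subseteq L_1,\qquad L_{1/4}\subseteq P.\tag{18}$$

Let $\beta_0,\dots,\beta_p$ be the barycentric coordinate functions of the current $\Sigma$, and let $m,C$ belong to the current $P$. While there are an index $j$ and a point $x\in m+\frac14C^{1/2}\mathbb B$ with $|\beta_j(x)|\ge2$, query such an $x$ and proceed as follows.

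- If $\ell(x)\le\nu+\delta/2$, then $x\in L_1$. Replace vertex $j$ of $\Sigma$ by $x$. This multiplies the volume of $\Sigma$ by $|\beta_j(x)|\ge2$.
- Otherwise, every $w\in L_{1/4}$ has $\ell(w)\le\nu+3\delta/8<\ell(x)$. Replace $P$ by $P\cap\{\ell\le\ell(x)\}$. This removes at least a fraction $1/e-1/4>0.1$ of its volume.

Both steps preserve (18). Initially $\mathrm{vol}(\Sigma)=(2\kappa)^{-p}|\det S|/p!$, while $\mathrm{vol}(K)\le(2\kappa)^p|\det S|$. There are thus $O(p\log(\kappa p))$ steps of the first kind. By (17), there are $O(p\log\kappa)$ of the second kind.

At termination, $|\beta_j|\le2$ on $m+\frac14C^{1/2}\mathbb B$, so $\|C^{1/2}\nabla\beta_j\|\le8$ for all $j$. Return the barycenter $c'$ of $\Sigma$ and $S':=C^{1/2}/(8(p+1))$. Since $\beta_j(c')=1/(p+1)$, we have $c'+S'\mathbb B\subseteq\Sigma\subseteq L_1$. By (5) and (18),

$$L_1-L_1\subseteq4(P-P)\subseteq8(p+1)C^{1/2}\mathbb B=64(p+1)^2S'\mathbb B.\qquad∎$$

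*The ellipsoid variant.* Let $P=m+M\mathbb B$ be an ellipsoid, initially $c+\kappa S\mathbb B$, and take the test points of the second stage in $m+\frac1{2p}M\mathbb B$. Points outside $K$ are separated from $K$ without a query. After each cut, the shallow cut update [14] gives an enclosing ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/p)}$. The same volume arguments give $O(p^2\log(\kappa p))$ steps. At termination $\|M^T\nabla\beta_j\|\le4p$, so $(c',M/(4p(p+1)))$ is a $32p(p+1)$-frame.

## Appendix B: Proof of Corollary 1

Because of the fixed allotments, run $k$ takes at most $C_1Tb_k$ iterations for an absolute constant $C_1$, whether or not its parameters are valid. If $k$ is the last run completed by iteration $t$, then

$$t\le C_1T\sum_{j\le k+1}b_j\le4C_1Tb_k.$$

For $t\ge t_0$ with $C$ large enough, at least one run is complete and $e^{b_k}\ge\max\{R_0,X_0+2/\mu\}$. The parameters of run $k$ then satisfy (9), and Theorem 1 gives

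$$h(\lambda(t))-h^*\le e^{-b_k}\le e^{-t/(4C_1T)}.$$

The primal bound follows by the argument of [4], also used in [1]. With $y_i=y_i(\lambda(t))$, strong concavity gives

$$\tfrac\mu2\|x_i(t)-\tilde x^*\|^2\le\phi_i(y_i)-f_i(\tilde x^*)-y_i^T\tilde x^*.$$

Summing over $i$ and using $\sum_iy_i=0$ and $\sum_if_i(\tilde x^*)=h^*$ proves (15). ∎
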